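\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ub}{\bm{u}}
\newcommand{\yb}{\bm{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jl}{J^{\mathrm{loss}}}
\newcommand{\Jf}{J^{\mathrm{flow}}}

\begin{document}

\title{The Memory Limit of Robustly Invertible Models: An Asymptotically Sharp Threshold for Well-Conditioned Trajectory Costs and Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robustly invertible recurrent models such as the BiLipREN have been proposed for representing a trajectory cost as a squared output norm, and a trajectory distribution as filtered white noise. This paper studies when such representations exist. We consider costs and negative log-densities whose Hessian lies between $(1-\eps)I$ and $(1+\eps)I$ and whose terms couple $n+1$ consecutive samples. If $n<\eps^{-2}-1$, every such target is represented exactly by a causal, possibly time-varying, bi-Lipschitz system with a contracting causal inverse. The bounds are independent of the horizon and of the number of channels. If $n\ge(\eps^{-1}+3)^2$, we construct smooth time-invariant targets for which this fails. No causal model with a causal inverse and fixed bi-Lipschitz bounds, whatever its size, approximates them arbitrarily well on long horizons. The critical memory is therefore $\eps^{-2}(1+O(\eps))$. No such limit exists if the target is quadratic or if causality is dropped.
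\end{abstract}

\begin{IEEEkeywords}
Robust Invertibility, Nonlinear Spectral Factorization, Contraction, Surrogate Losses, Normalizing Flows.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{pectral} factorization writes a quadratic cost as the squared output norm of a minimum-phase filter, and a Gaussian process as the response of such a filter to white noise. If the Hessian of the cost, or the precision of the process, lies between $(1-\eps)I$ and $(1+\eps)I$, then the whitening filter has gains between $\sqrt{1-\eps}$ and $\sqrt{1+\eps}$. The length of its memory plays no role.

Zhang, Wang and Manchester \cite{zwm} propose robustly invertible systems as the nonlinear counterpart of minimum-phase filters. They parameterize such systems by the bi-Lipschitz recurrent equilibrium network (BiLipREN), use it for surrogate losses and generative models, and ask that the model class be as expressive as robust invertibility allows. In this paper we show that robust invertibility itself limits what can be represented, even among strongly convex targets. The limit depends on memory, and no better parameterization can remove it.

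\subsection{Surrogate Losses}
The surrogate in \cite{zwm} has the form $\frac12\|\G(\ub)\|^2+c$ with $\G$ causal and bi-Lipschitz, extending the static construction of \cite{wdm}. It satisfies the Polyak--\L{}ojasiewicz inequality, which is weaker than strong convexity, so one might expect the class to contain every well-conditioned convex cost. Causal square roots of costs are classically obtained from a value function, as in nonlinear inner--outer factorization \cite{bh,vds}. The additional requirement here is that the inverse be stable along \emph{every} trajectory.

\subsection{Lipschitz and Causal Transport}
Without causality, a density whose potential satisfies the above Hessian bounds can be whitened with the same gains as a Gaussian. This is Caffarelli's theorem \cite{caf}; Kim and Milman \cite{km} obtained such maps from the heat flow. For scalar signals the causal whitening map is the Knothe--Rosenblatt map \cite{ros52,kno}, which inherits the Markov structure of the target \cite{sbm}.

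Causal maps are known to behave worse. Rosenblatt \cite{ros59} showed that a Markov chain need not be a function of its innovations. Mikulincer and Shenfeld \cite[Thm.~1.8]{ms} gave a strongly log-concave terminal law for which the causal transport on Wiener space is not Lipschitz. Their statement involves neither an upper bound on the curvature nor a bound on the memory. We are not aware of a published result identifying the trade-off between these two quantities.

\subsection{Contributions}
\begin{itemize}
\item For $n<\eps^{-2}-1$ we construct exact, possibly time-varying, robustly invertible factors of costs and densities, for any number of channels (Theorem~\ref{thm:pos}).
\item For $n\ge(\eps^{-1}+3)^2$ we construct a smooth scalar time-invariant system whose cost and density obey the Hessian bounds on every horizon, but which sends two periodic inputs to the same steady-state output (Theorem~\ref{thm:neg}).
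\item For scalar signals, as $\eps\to0$ with $\eps\sqrt n\to\theta$, we show that the worst-case bi-Lipschitz bounds tend to exactly $\max(1-\theta,0)$ and $1+\theta$ (Corollary~\ref{cor}).
\item We bound from below the error of every causal bi-Lipschitz model with a causal inverse on these examples, for any number of channels (Theorem~\ref{thm:approx}).
\end{itemize}

{\bf Notation.} Signals are $\ub=(u_0,\ldots,u_T)$ with $u_t\in\R^m$, and $u_t=0$ for $t<0$ unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\ub\|_t^2=\sum_{s=0}^t|u_s|^2$, and $x_t=(u_{t-n},\ldots,u_{t-1})$. The prefix $\Delta$ denotes a difference between two trajectories. Throughout, $0<\eps<1$, $n\ge1$ and $\rho=\eps/\sqrt{1-\eps^2}$. The trajectory is always $\ub$ and the residual or latent signal is $\yb$.

\section{Problem Formulation}
\begin{defn}
A real function $J$ on a Euclidean space is \emph{$\eps$-conditioned} if $J-\frac{1-\eps}2|\cdot|^2$ is convex and $J-\frac{1+\eps}2|\cdot|^2$ is concave. The class $\J(\eps,n)$ consists of the $\eps$-conditioned functions, on any horizon $T$, of the form $J(\ub)=\sum_{t=0}^Tc_t(x_t,u_t)$.
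\end{defn}
After rescaling $\ub$, a smooth strongly convex function with condition number $\kappa>1$ is $\eps$-conditioned with $\eps=(\kappa-1)/(\kappa+1)$.

\begin{defn}
A \emph{bicausal map} $\G:\ub\mapsto\yb$ is a causal homeomorphism of $(\R^m)^{T+1}$ with a causal inverse. It is \emph{$(\mu,\nu)$ bi-Lipschitz} if $\mu\|\Delta\ub\|_t\le\|\Delta\yb\|_t\le\nu\|\Delta\ub\|_t$ for all pairs of inputs and all $t\le T$. It is
\begin{itemize}
\item a \emph{loss factor} of $J$ if $J-\frac12\|\G(\cdot)\|_T^2$ is constant;
\item a \emph{flow factor} of $J$ if it maps the density proportional to $e^{-J}$ to the standard Gaussian.
\end{itemize}
\end{defn}
The inverse of a flow factor is a generative model. From a fixed initial state, every system that is robustly invertible in the sense of \cite[Def.~2]{zwm} is bicausal and bi-Lipschitz with bounds independent of $T$. This includes every BiLipREN.

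\begin{prob}
For which $(\eps,n)$ do all members of $\J(\eps,n)$ have loss and flow factors with bi-Lipschitz bounds independent of the horizon?
\end{prob}

\section{Background}
We treat both kinds of factor together. Define the elimination of a variable $v$ by
\[
\E_vW=\min_vW\qquad\text{or}\qquad \E_vW=-\log\int e^{-W}dv,
\]
in the loss and flow cases respectively. We use two standard facts, valid when $\E_vW$ is finite.
\begin{itemize}
\item[(E1)] If $W(x,v)$ is jointly convex, then $\E_vW$ is convex. In the flow case this is Pr\'ekopa's theorem \cite{pre}.
\item[(E2)] If $W(\cdot,v)$ is concave for each $v$, then $\E_vW$ is concave. In the flow case this is H\"older's inequality.
\end{itemize}
Applying them to $W-\frac{1\mp\eps}2|x|^2$ shows that elimination preserves $\eps$-conditioning. So does fixing some of the variables.

We also use a mean value property. If $U(z)-\frac12z^\top H_-z$ is convex and $U(z)-\frac12z^\top H_+z$ is concave, then $U$ is $C^1$, and for any two points
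\begin{equation}\label{eq:mv}
\Delta\nabla U=H\Delta z\quad\text{for some symmetric } H_-\preceq H\preceq H_+.
\end{equation}
For smooth $U$, average the Hessian along the segment. The general case follows by mollification.

\section{Robustly Invertible Factors for Short Memory}
\subsection{One-Step Factors}
The next lemma uses the heat-flow map of \cite{km} and its zero-temperature analogue. Its main point is the constant in the dependence on the parameter $x$.

\begin{lem}\label{lem:step}
Let $W(x,v)$ be $\eps$-conditioned, with $v\in\R^m$. In each of the two cases there is a map $f(x,y)$ which is $\rho$-Lipschitz in $x$, such that $f(x,\cdot)$ is a bijection of $\R^m$ with bi-Lipschitz bounds $(1+\eps)^{-1/2}$ and $(1-\eps)^{-1/2}$, and
\begin{itemize}
\item (loss) $W(x,f(x,y))=\min_vW(x,v)+\frac12|y|^2$;
\item (flow) $f(x,\cdot)$ maps $\mathcal N(0,I)$ to the density proportional to $e^{-W(x,\cdot)}$.
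\end{itemize}
\end{lem}
\begin{proof}
\emph{Step 1: curvature.} For $\tau>0$ let
\[
U_\tau(x,w)=\E_v\Big[W(x,v)+\frac{|w-v|^2}{2\tau}\Big].
\]
For $a=1\pm\eps$ put $W_a=W-\frac a2(|x|^2+|v|^2)$. The substitution $v=v'+w/(1+a\tau)$ gives
\begin{multline*}
U_\tau-\frac a2|x|^2-\frac{|w|^2}{2(\tau+1/a)}\\
=\E_{v'}\Big[W_a\Big(x,v'+\frac w{1+a\tau}\Big)+\frac{a+1/\tau}2|v'|^2\Big].
\end{multline*}
By (E1) and (E2), $U_\tau$ satisfies \eqref{eq:mv} with $H_-=\mathrm{diag}((1-\eps)I,\alpha_\tau I)$ and $H_+=\mathrm{diag}((1+\eps)I,\beta_\tau I)$, where
\[
\frac1{\alpha_\tau}=\tau+\frac1{1-\eps},\qquad\frac1{\beta_\tau}=\tau+\frac1{1+\eps}.
\]
Let $d=(\beta_\tau-\alpha_\tau)/2$ and $D=\mathrm{diag}(\eps I,dI)$. Then $H=\frac12(H_-+H_+)+D^{1/2}ZD^{1/2}$ with $\|Z\|\le1$, so
\begin{multline*}
\langle\Delta w,\Delta\nabla_wU_\tau\rangle\ge\frac{\alpha_\tau+\beta_\tau}2|\Delta w|^2\\
-\sqrt d\,|\Delta w|\sqrt{\eps|\Delta x|^2+d|\Delta w|^2}.
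\end{multline*}
The right side is nonnegative when $\alpha_\tau\beta_\tau|\Delta w|^2\ge\eps d|\Delta x|^2$. Moreover $\eps d/(\alpha_\tau\beta_\tau)=\frac\eps2(1/\alpha_\tau-1/\beta_\tau)=\rho^2$ for every $\tau$. Hence
\begin{equation}\label{eq:cone}
|\Delta w|\ge\rho|\Delta x|\ \Longrightarrow\ \langle\Delta w,\Delta\nabla_wU_\tau\rangle\ge0.
\end{equation}

\emph{Step 2: the flow.} For $\sigma>1$, solve
\begin{equation}\label{eq:ode}
\frac{dw}{d\tau}=\frac12\nabla_wU_\tau(x,w),\qquad w_\sigma=\sqrt\sigma\,y
\end{equation}
backwards in $\tau$, and set $f_\sigma(x,y)=w_{1/\sigma}$. For two solutions, $\frac d{d\tau}|\Delta w|^2=\langle\Delta w,\Delta\nabla_wU_\tau\rangle$.

If $\Delta y=0$, then $\Delta w_\sigma=0$, and by \eqref{eq:cone} $|\Delta w|$ cannot exceed $\rho|\Delta x|$ as $\tau$ decreases. If $\Delta x=0$, then $\frac d{d\tau}\log|\Delta w|^2\in[\alpha_\tau,\beta_\tau]$, so
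\[
\frac{\sigma\beta_\sigma}{\beta_{1/\sigma}}|\Delta y|^2\le|\Delta f_\sigma|^2\le\frac{\sigma\alpha_\sigma}{\alpha_{1/\sigma}}|\Delta y|^2 .
\]
These coefficients tend to $1/(1+\eps)$ and $1/(1-\eps)$ as $\sigma\to\infty$.

\emph{Step 3: the limit.} In the loss case $U_\tau$ is a Moreau envelope, so $\partial_\tau U_\tau=-\frac12|\nabla_wU_\tau|^2$ and $U_\tau$ is constant along \eqref{eq:ode}. Thus
\[
U_{1/\sigma}(x,f_\sigma)=U_\sigma(x,\sqrt\sigma y)\to\min_vW+\tfrac12|y|^2.
\]
Here $U_{1/\sigma}\to W$ locally uniformly. Since $U_{1/\sigma}\ge U_1$ and $U_1$ is coercive, $f_\sigma(x,y)$ stays bounded.

In the flow case let $v$ have density proportional to $e^{-W(x,\cdot)}$, and let $\xi$ be an independent standard Gaussian. The density $p_\tau\propto e^{-U_\tau}$ of $v+\sqrt\tau\xi$ solves the heat equation, which reads $\partial_\tau p_\tau+\mathrm{div}(\frac12p_\tau\nabla_wU_\tau)=0$. So \eqref{eq:ode} transports $p_\tau$, and $f_\sigma(x,\cdot)$ maps the law of $\xi+v/\sqrt\sigma$ to that of $v+\xi/\sqrt\sigma$. Both families are tight and the maps are uniformly Lipschitz, so again $f_\sigma(x,y)$ stays bounded.

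In both cases a subsequence of $f_\sigma$ converges locally uniformly, and its limit $f$ has the stated properties. It is onto because every bi-Lipschitz self-map of $\R^m$ is onto.
\end{proof}

\subsection{Causal Factors}
\begin{thm}\label{thm:pos}
Let $\theta=\rho\sqrt n$ and suppose $\theta<1$, that is, $n<\eps^{-2}-1$. For any $m$, every $J\in\J(\eps,n)$ has a loss factor and a flow factor of the form $y_t=g_t(x_t,u_t)$ which are $(\mu,\nu)$ bi-Lipschitz with
\begin{equation}\label{eq:munu}
\mu=\sqrt{1-\eps}\,(1-\theta),\qquad\nu=\sqrt{1+\eps}\,(1+\theta).
\end{equation}
Their inverses, with state $x_t$, are contracting with rate $\theta^{1/n}$. If $\theta\ge1$, the factors still exist and are $\nu$-Lipschitz.
\end{thm}
\begin{remark}
As in finite-horizon linear-quadratic control, the factors may vary in time. For a stationary Markov process of order $n$ whose finite-dimensional potentials lie in $\J(\eps,n)$, one application of Lemma~\ref{lem:step} to the law of $(u_0,\ldots,u_n)$ gives a time-invariant generator with the same bounds.
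\end{remark}
\begin{remark}
Lemma~\ref{lem:step} with $v=\ub$ and no parameter gives \emph{noncausal} factors with bounds $\sqrt{1\mp\eps}$ for every $n$. For quadratic $J$, Cholesky factorization gives causal ones. The term $\theta$ therefore arises only when causality and nonlinearity are combined.
\end{remark}
\begin{proof}
Put $V_T=J$ and $V_{t-1}=\E_{u_t}V_t$. Each $V_t$ is $\eps$-conditioned. Let $W_t(x_t,u_t)$ be $V_t$ with all samples before time $t-n$ set to zero. No term of $J$ contains both such a sample and a sample from time $t$ onward. Hence $V_t-W_t$ does not depend on $u_t$.

Apply Lemma~\ref{lem:step} to $W_t$ and define $\G^{-1}$ by $u_t=f_t(x_t,y_t)$. In the loss case $\frac12|y_t|^2=V_t-V_{t-1}$, and the sum telescopes. In the flow case, white noise $\yb$ gives each $u_t$ its correct conditional law. So $\G$ is a factor. By the lemma,
\begin{align*}
|\Delta u_t|&\le\rho|\Delta x_t|+|\Delta y_t|/\sqrt{1-\eps},\\
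|\Delta y_t|&\le\sqrt{1+\eps}\,\big(|\Delta u_t|+\rho|\Delta x_t|\big).
\end{align*}
Since $\|\Delta\bm x\|_t\le\sqrt n\|\Delta\ub\|_t$, we obtain \eqref{eq:munu}. Finally, for equal latent signals and arbitrary initial states, $|\Delta u_t|\le\theta\max_{1\le j\le n}|\Delta u_{t-j}|$. If $\theta<1$, this maximum shrinks by the factor $\theta$ every $n$ steps.
\end{proof}

\section{Loss of Robust Invertibility for Long Memory}
In this section $m=1$. For a smooth function $g(x,v)$ on $\R^n\times\R$ with $\inf\partial_vg>0$, consider the time-invariant system
\begin{equation}\label{eq:sys}
\G:\quad y_t=g(x_t,u_t).
\end{equation}
It is a loss factor of $\Jl_T$ and a flow factor of $\Jf_T$, where
\[
\Jl_T=\tfrac12\|\G(\ub)\|_T^2,\quad\Jf_T=\Jl_T-\sum_{t=0}^T\log\partial_vg(x_t,u_t).
\]

For a quadratic cost, all rows of the factor come from a single Hessian. For a nonlinear cost, row $t$ comes from the Hessian along the segment on which $u_t$ is switched on, and different rows use different segments. We make these segments very different in length. The Hessian can then be changed from one to the next at negligible cost, and each row can use almost the whole budget $\eps$. A related $\sqrt n$ effect appears in the Lipschitz constants of cyclic coordinate methods \cite{sd}.

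\subsection{Construction of the System}
We first bound the Hessians that will occur, by comparing a matrix with its square as in \cite{kit}.

\begin{lem}\label{lem:norm}
Let $B$ be a square nonnegative matrix with row sums at most one, and with $B_{st}=0$ unless $s<t\le s+n$. Then $\|B+B^\top\|\le\sqrt n+3$.
\end{lem}
\begin{proof}
The matrices $B$ and $B^2$ have row sums at most one, and column sums at most $n$ and $2n$ respectively. So $\|B\|^2\le n$ and $\|B^2\|\le\sqrt{2n}$. With $X=[B\ \ B^\top]$,
\[
\|BB^\top+B^\top B\|=\|X^\top X\|\le\|B\|^2+\|B^2\|.
\]
Hence $\|(B+B^\top)^2\|\le n+3\sqrt{2n}\le(\sqrt n+3)^2$.
\end{proof}

\begin{prop}\label{prop}
Let $b\in\R$ satisfy $|b|(\sqrt n+3)<\eps$. There is $\gamma>0$ such that for every integer $k\ge1$, with $N=(k+1)n+1$, there are a smooth $g$ and a positive $N$-periodic signal $(\bar u_t)_{t\in\mathbb Z}$ with the following properties.
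\begin{enumerate}
\item All derivatives of $g$ of positive order are bounded, $\inf\partial_vg>0$, $g^2-v^2$ is bounded, and $g(x,v)=v$ near the origin.
\item $\Jl_T,\Jf_T\in\J(\eps,n)$ for every $T$.
\item $g(\bar x_t,\bar u_t)=\bar u_t$, and the linearization of \eqref{eq:sys} along $\bar\ub$ is $I-A$. Here $A$ is $N$-periodic, $(Az)_0=\gamma z_{-1}$, and
\begin{equation}\label{eq:A}
(Az)_t=b\sum_{s=\max(0,t-n)}^{\min(t-1,kn)}z_s,\qquad 1\le t<N.
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: the interaction.} Let $R\ge8$ and $\bar u_t=R^{-t}$ for $0\le t<N$. Write windows as $w=(w_0,\ldots,w_n)$, with basis vectors $e_0,\ldots,e_n$. For $0\le s\le kn$ and $1\le j\le n+1$ let
\[
p_{s,j}=(\bar u_s,\ldots,\bar u_{s+j-1},0,\ldots,0)\in\R^{n+1}.
\]
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$. For $j\le n$ put
\[
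\chi_{s,j}(w)=\chi\big(s+j+\log_R|w-p_{s,j}|\big).
\]
This equals $1$ within distance $R^{-s-j+1/3}\ge2R^{-s-j}$ of $p_{s,j}$, and $0$ beyond distance $R^{-s-j+2/3}$. Since $|p_{s,j+1}-p_{s,j}|=R^{-s-j}$, we have $\chi_{s,j}=1$ on the support of $\chi_{s,j+1}$. On the support of $\chi_{s,1}$ we have $|w_0-R^{-s}|\le R^{-s}/2$, so supports with different $s$ are disjoint.

Fix a smooth $\zeta$ equal to $1$ within distance $\frac14$ of $e_1$ and to $0$ beyond distance $\frac12$. With $q_0=0$ and $q_j(z)=z_0z_j$ for $j\ge1$, define
\begin{multline*}
\varphi(w)=-b\sum_{s=0}^{kn}\sum_{j=1}^n\chi_{s,j}(w)\,(q_j-q_{j-1})(w-p_{s,j})\\
-\gamma\,(w_0-\bar u_{N-1})\,\zeta(w).
\end{multline*}
The function $\varphi$ is smooth, compactly supported, and zero near the origin.

\emph{Step 2: the Hessian.} With $z=w-p_{s,j}$, the first and second derivatives of $\chi_{s,j}$ are $O(|z|^{-1}/\log R)$ and $O(|z|^{-2}/\log R)$. At most one $s$ contributes at a given $w$. Summation by parts therefore gives
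\[
\nabla^2\varphi(w)=-b\sum_{j=1}^na_j(w)\nabla^2q_j+O\Big(\gamma+\frac1{\log R}\Big),
\]
where $a_j=\chi_{s,j}-\chi_{s,j+1}$ and $\chi_{s,n+1}:=0$. The weights satisfy $a_j\ge0$ and $\sum_ja_j\le1$. The implied constant depends only on $n$.

Consequently, for any horizon and any fixed initial state, the Hessian of
\begin{equation}\label{eq:F}
F(\ub)=\sum_t\big[\tfrac12u_t^2+\varphi(x_t,u_t)\big]
\end{equation}
is $I-b(B+B^\top)+O(\gamma+1/\log R)$, with $B$ as in Lemma~\ref{lem:norm}. The error is uniform because each sample lies in at most $n+1$ windows. Choose $\eps'$ with $|b|(\sqrt n+3)<\eps'<\eps$. We can fix $\gamma$ and $R$, \emph{independently of $k$}, so that $F$ is $\eps'$-conditioned.

\emph{Step 3: the value function.} Let $V^K(x)$ be the minimum of \eqref{eq:F} over $K$ inputs, starting from state $x$. We claim that $V^{K+1}=V^K$ for large $K$.

At $\ub=0$ only the first $n$ windows contribute to $\nabla F$. By strong convexity, the minimizer has norm at most some $C$ independent of $K$ and $x$. Let $\varphi$ vanish on the ball of radius $r$ about the origin. If $K\ge2n(C^2/r^2+1)$, the minimizer contains $2n$ consecutive samples of total norm less than $r$. Set all samples after the midpoint of this block to zero. Windows crossing the midpoint lie in the block, so they contribute nothing before or after the change. Earlier windows are unchanged and later ones are zero. The new sequence is thus a critical point for horizon $K$ and, after appending a zero, for horizon $K+1$. It minimizes both problems with the same value, which proves the claim.

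Fix such a $K$ and write $V=V^K$. By the implicit function theorem and uniform strong convexity, $V$ and the minimizer are smooth in $x$ and bounded together with all their derivatives. Let $x^+$ be the state that follows $x$ under input $v$, and put
\[
\Gamma(x,v)=\tfrac12v^2+\varphi(x,v)+V(x^+)-V(x).
\]
Since $V^{K+1}=V^K$, we have $\min_v\Gamma=0$, attained at the first optimal input $v^*(x)$. By elimination, $\partial_v^2\Gamma\in[1-\eps',1+\eps']$. Define
\[
g=(v-v^*)\sqrt h,\qquad h=2\int_0^1(1-\sigma)\,\partial_v^2\Gamma(x,v_\sigma)\,d\sigma,
\]
where $v_\sigma=v^*+\sigma(v-v^*)$. Then $g$ is smooth and $g^2=2\Gamma$. As $\nabla\Gamma(x,v^*)=0$,
\[
\nabla g=h^{-1/2}\int_0^1\partial_v\nabla\Gamma(x,v_\sigma)\,d\sigma .
\]
Near the origin $\varphi$, $V$ and $v^*$ vanish. Together these facts give Claim~1).

\emph{Step 4: the orbit.} Let $\bar w_{s,t}$ be the window $(\bar u_s,\ldots,\bar u_{s+n})$ with all samples after time $t$ replaced by zero. For $0\le s<N$ and $t\le s+n$ we claim that $\varphi(\bar w_{s,t})=0$ and
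\begin{equation}\label{eq:grad}
\nabla\varphi(\bar w_{s,t})=\begin{cases}
-b\big(\sum_{s<i\le t}\bar u_i\big)e_0,&s\le kn,\\
-\gamma e_0,&s=N-1,\ t\ge N,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
If $t<s$ the window is zero. If $s\le kn$ and $t\ge s$, it equals $p_{s,t-s+1}$, and we examine the terms $(s,j)$ of $\varphi$ with $z=\bar w_{s,t}-p_{s,j}$.
\begin{itemize}
\item For $j\le t-s$, the cutoff is locally $1$, $z_0=z_{j-1}=0$ and $z_j=\bar u_{s+j}$. The term has value $0$ and gradient $-b\bar u_{s+j}e_0$.
\item For $j=t-s+1$, we have $z=0$.
\item For larger $j$, the cutoff is locally $0$.
\end{itemize}
If $s>kn$, the window is outside the supports of all $\chi_{s',j}$. Finally, $\zeta$ is locally $1$ when $w_1=1$, which occurs exactly in the second case of \eqref{eq:grad}, and it is locally $0$ otherwise. This proves \eqref{eq:grad}.

All these gradients are multiples of $e_0$, so zero inputs are critical, and hence optimal, from each state $\bar x_t$. Thus $v^*(\bar x_t)=0$, $V(\bar x_t)=0$ and $g(\bar x_t,\bar u_t)=\bar u_t$. By the envelope theorem, at $(\bar x_t,\bar u_t)$ we have $\partial\Gamma/\partial u_t=\bar u_t$ and
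\[
\frac{\partial\Gamma}{\partial u_s}=e_0^\top\big[\nabla\varphi(\bar w_{s,t})-\nabla\varphi(\bar w_{s,t-1})\big],\quad t-n\le s<t.
\]
Inserting \eqref{eq:grad} into $\nabla g=\nabla\Gamma/\bar u_t$, and using $\bar u_0=1$, gives Claim~3).

\emph{Step 5: the two targets.} The sum $\Jl_T=\sum_{t=0}^T\Gamma(x_t,u_t)$ telescopes to the minimum of \eqref{eq:F} over $K$ further inputs. It is therefore $\eps'$-conditioned. Now replace $g$ by $\lambda g(\cdot/\lambda)$ and $\bar\ub$ by $\lambda\bar\ub$. This preserves the conditioning of $\Jl_T$ as well as Claims~1) and~3). The Hessian of $\sum_t\log\partial_vg$ becomes $O(\lambda^{-2})$, uniformly in $T$. For large $\lambda$ its norm is at most $\eps-\eps'$, which gives Claim~2).
\end{proof}

\subsection{Failure of Inversion}
\begin{thm}\label{thm:neg}
Let $n\ge(\eps^{-1}+3)^2$. There is a smooth, globally Lipschitz $g$ with $\inf\partial_vg>0$ such that $\Jl_T,\Jf_T\in\J(\eps,n)$ for every $T$, and two distinct periodic inputs to \eqref{eq:sys} have equal outputs for all $t\ge n$.
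\end{thm}
\begin{remark}
For these inputs $\|\Delta\yb\|_T$ is bounded, while $\|\Delta\ub\|_T$ grows like $\sqrt T$. So $\G$ is not robustly invertible, and its inverse has two steady states under one periodic latent signal. Slow mixing is not the cause. By Claim~1) of Proposition~\ref{prop}, the transition density of the generated process is at least a fixed multiple of the standard Gaussian density, from every state.
\end{remark}
\begin{proof}
The hypothesis gives $\eps n\ge\sqrt n+3\eps\sqrt n>\sqrt n+3$. So we may apply Proposition~\ref{prop} with $nb>1$. Set $d_{-1}=1$ and $d_t=(Ad)_t$ for $t\ge0$. All $d_t$ are positive, and $d_t\ge b\gamma$ for $1\le t\le n$. By induction from \eqref{eq:A}, $d_t\ge b\gamma(nb)^i$ for $in<t\le kn$. Hence
\begin{equation}\label{eq:M}
M:=d_{N-1}=b\,d_{kn}\ge b^2\gamma(nb)^{k-1}.
\end{equation}
Since $\gamma$ does not depend on $k$, we can fix $k$ so that $M\ge4$.

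On $N$-periodic signals, \eqref{eq:sys} defines a smooth map of $\R^N$. Its Jacobian at $0$ is $I$. At $\bar\ub$ it is $I-A_0-\gamma e_0e_{N-1}^\top$ with $A_0$ strictly lower triangular, so its determinant is
\[
1-\gamma e_{N-1}^\top(I-A_0)^{-1}e_0=1-M<0.
\]
An injective continuous map of $\R^N$ has the same local degree at every point. This map is therefore not injective.
\end{proof}

\subsection{Worst-Case Bi-Lipschitz Bounds}
The same construction shows that \eqref{eq:munu} is asymptotically exact. For $m=1$ each kind of factor is unique up to the signs of the outputs $y_t$. Indeed, $y_t$ is a monotone bijection of $u_t$, whose direction is independent of the past by continuity. It is then determined by $\frac12y_t^2=V_t-V_{t-1}$ in the loss case, and by the conditional quantiles in the flow case.

For either kind, let $\mu^*(\eps,n)$ be the largest and $\nu^*(\eps,n)$ the smallest constant such that the factors of all scalar $J\in\J(\eps,n)$ are $(\mu^*,\nu^*)$ bi-Lipschitz. We allow $\mu^*=0$.

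\begin{corollary}\label{cor}
If $\eps\to0$ and $\eps\sqrt n\to\theta\in(0,\infty)$, then $\mu^*\to\max(1-\theta,0)$ and $\nu^*\to1+\theta$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:pos} bounds $\mu^*$ from below and $\nu^*$ from above. For the converse, take $T=kn$ in Proposition~\ref{prop} and apply $I-A$ to the indicator of $\{n,\ldots,kn\}$. The result equals $1-nb$ for $2n\le t\le kn$, and is bounded independently of $k$ elsewhere. Letting $k\to\infty$ gives $\mu^*\le|1-nb|\le\nu^*$ whenever $|nb|<\eps n/(\sqrt n+3)$. The last quantity tends to $\theta$, so we may let $nb\to\min(\theta,1)$ or $nb\to-\theta$.
\end{proof}

\section{Lower Bounds for Approximate Models}
For $m\ge2$ factors are far from unique, and a learned model need not be exact. We now show that neither freedom removes the obstruction.

Fix the system of Theorem~\ref{thm:neg}. Write $u_t=(v_t,r_t)\in\R\times\R^{m-1}$, and let $x_t$ now denote the last $n$ values of the first channel. Extend $\Jl_T$ and $\Jf_T$ by evaluating them on $\bm v$ and adding $\frac12\|\bm r\|_T^2$. They remain in $\J(\eps,n)$. Below, $c$ and $C$ are positive constants depending only on the system and on $m$.

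\begin{thm}\label{thm:approx}
Let $L\ge2$ and $T\ge C\log L$. Let $\Hc$ be any bicausal $(1/L,L)$ bi-Lipschitz map on horizon $T$.
\begin{enumerate}
\item If, for some constant $c_0$ and all $\ub$,
\[
\big|\tfrac12\|\Hc(\ub)\|_T^2+c_0-\Jl_T(\ub)\big|\le\delta\big(1+\Jl_T(\ub)\big),
\]
then $\delta\ge c/(L^4\log L)$.
\item If $P$ has density proportional to $e^{-\Jf_T}$ and $Q$ is the image of standard Gaussian noise under $\Hc^{-1}$, then
\[
\mathrm{KL}(P\,\|\,Q)\ge(T+1)\,e^{-C\log^2L}.
\]
\end{enumerate}
\end{thm}
\begin{remark}
The model may vary in time and may depend on $T$. In particular, once the bounds $\mu,\nu$ of a BiLipREN are fixed, its excess negative log-likelihood per sample stays bounded away from zero, whatever its depth, width and state dimension.
\end{remark}
\begin{proof}
We first show that a certain pair of inputs cannot exist. We then construct such a pair from a model that is too accurate.

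\emph{Step 1: a forbidden pair.} The sequence in \eqref{eq:M} satisfies $d_{t+N}=Md_t$ with $M\ge4$. Let $D_t$ be a large constant multiple of $2^{-t/N}d_t$. Since $A$ is nonnegative and strictly causal,
\[
D_t\ge2^{t/N}\ \ (t\ge0),\qquad(AD)_t\ge2^{1/N}D_t\ge D_t+2\ \ (t\ge n).
\]
For $\eta>0$ and $n\le\ell\le T$, consider the following conditions on $\ub,\ub'$.
\begin{itemize}
\item[(i)] For $t<n$, $u_t$ is within $\eta$ of $(\bar u_t+\eta(D_t+1),0)$, and $u_t'$ is within $\eta$ of $(\bar u_t-\eta(D_t+1),0)$.
\item[(ii)] $\Hc(\ub)_t=\Hc(\ub')_t$ for $n\le t\le\ell$.
\item[(iii)] $g(x_t,v_t)\ge\bar u_t-\eta$ and $g(x_t',v_t')\le\bar u_t+\eta$ for $n\le t\le\ell$.
\end{itemize}
Conditions (i) and (ii), with the two bi-Lipschitz bounds, give
\begin{equation}\label{eq:close}
\|\ub-\ub'\|_\ell\le C_0L^2\eta
\end{equation}
for a constant $C_0\ge1$. We claim that if $\eta=c_1L^{-4}$ with $c_1$ small enough, then (i)--(iii) imply
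\begin{equation}\label{eq:gap}
v_t\ge\bar u_t+\eta D_t,\qquad v_t'\le\bar u_t-\eta D_t\qquad(0\le t\le\ell).
\end{equation}
For $t<n$ this is (i). Suppose it holds before time $t$. Then $\bar u_s$ lies between $v_s'$ and $v_s$, so \eqref{eq:close} bounds $z_s=v_s-\bar u_s$ by $C_0L^2\eta$ for $s<t$. Let $f(x,\cdot)$ be the inverse of $g(x,\cdot)$. It is increasing, and $f$ has bounded second derivatives. By (iii) and Taylor's theorem,
\begin{align*}
v_t\ge f(x_t,\bar u_t-\eta)&\ge\bar u_t+(Az)_t-\eta-C(C_0L^2\eta)^2\\
&\ge\bar u_t+\eta(D_t+2)-2\eta,
\end{align*}
where $c_1$ is chosen so that the quadratic term is at most $\eta$. The bound on $v_t'$ is symmetric, which proves \eqref{eq:gap}.

Now \eqref{eq:close} and \eqref{eq:gap} give $2D_\ell\le C_0L^2$. This fails for some $\ell\le C\log L$. Fix these values of $\eta$ and $\ell$. Then no pair satisfies (i)--(iii).

\emph{Step 2: Claim 1).} We may assume $\delta<1$. Choose the first $n$ samples as in (i). For $t\ge n$ put $u_t=(f(x_t,\bar u_t),0)$, and define $u_t'$ by (ii). For $t\le\ell$ we have $\Jl_t(\ub)\le C\ell$. By \eqref{eq:close}, the same holds for $\ub'$.

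Both $\Hc$ and the exact factor are bicausal. Minimizing either squared norm over the inputs after time $t$ therefore leaves the squared norm up to time $t$. So the assumed inequality also holds with $t$ in place of $T$. Subtracting consecutive times gives
\[
\big||\Hc(\ub)_t|^2-g(x_t,v_t)^2-|r_t|^2\big|\le C\delta\ell\qquad(n\le t\le\ell),
\]
and likewise for $\ub'$. By (ii), $g(x_t',v_t')^2\le\bar u_t^2+C\delta\ell$. Since $\min_t\bar u_t>0$, condition (iii) holds if $\delta\le c\eta/\ell$. Step~1 rules this out, so $\delta\ge c/(L^4\log L)$.

\emph{Step 3: Claim 2).} Consider any block of $\ell+1$ consecutive times and fix all earlier inputs. On this block $\Hc$ restricts to a bicausal $(1/L,L)$ bi-Lipschitz map. Renumber the block from $0$. Condition (iii) involves only samples in the block, so Step~1 applies. Let $P',Q'$ be the conditional laws of the block, and let $\delta$ be their total variation distance.

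Generate $\ub,\ub'$ through $\Hc^{-1}$ from two white noise signals that are independent for $t<n$ and equal afterwards. Each has law $Q'$, and (ii) holds. Let $\pi_t$ be the probability that (i) holds and that (iii) holds up to time $t$. The transition densities of $P$ are at least $ce^{-|u_t|^2/2}$, so
\[
\pi_{n-1}\ge(c\eta)^{2mn}-2\delta.
\]

Let $\tau_t(\ub)$ be the total variation distance between the conditional laws of $u_t$ under $P'$ and $Q'$, given the preceding samples. Its mean under $Q'$ is at most $2\delta$. Indeed, this mean is the distance from $Q'$, up to time $t$, to the law that follows $Q'$ before time $t$ and $P'$ at time $t$, and both laws are within $\delta$ of $P'$.

Under $P'$, $g(x_t,v_t)$ is conditionally standard normal. Let $\Phi$ be the normal distribution function. Given both histories, the two inequalities in (iii) at time $t$ hold with probabilities at least $1-\Phi(\bar u_t-\eta)-\tau_t(\ub)$ and $\Phi(\bar u_t+\eta)-\tau_t(\ub')$. They therefore hold together with probability at least $c\eta-\tau_t(\ub)-\tau_t(\ub')$, and
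\[
\pi_t\ge c\eta\,\pi_{t-1}-4\delta .
\]
Taking $c\eta\le\frac12$, we obtain $\pi_\ell\ge(c\eta)^{2mn+\ell}-8\delta$. By Step~1, $\pi_\ell=0$. Hence $\delta\ge e^{-C\log^2L}$ for every value of the earlier inputs. Pinsker's inequality and the chain rule for relative entropy, over $\lfloor(T+1)/(\ell+1)\rfloor$ disjoint blocks, complete the proof.
\end{proof}

\section{Conclusion}
For $\eps$-conditioned trajectory costs and distributions, robustly invertible factors always exist when the memory is below $\eps^{-2}-1$, and can fail to exist once it reaches $(\eps^{-1}+3)^2$. At condition number $2$, for example, they exist for $n\le7$ and can fail for $n\ge36$. The obstruction applies to every robustly invertible architecture.

The results have three limits. First, the exact threshold for a fixed $\eps$ remains open, and we have not shown that the factors in Theorem~\ref{thm:pos} are BiLipRENs. Second, the example is a worst case. Its unstable orbit spans many scales and lies far in the tails of the distribution, so the constants in Theorem~\ref{thm:approx} are very weak. Third, the lower bounds do not cover models with extra latent channels or a noncausal inverse.

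\end{document}
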